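# UNIFORMLY CONTINUOUS RESOLVENTS OF EQUILIBRIUM PROBLEMS, UNIFORM RETRACTS AND SUPERREFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolvents of monotone equilibrium problems are studied when the constraints lie in a real Banach space $X$ and the ambient Banach space $B\supset X$ is arbitrary. For superreflexive $X$, a Yosida approximation is first constructed which is Hölder continuous at bounded distance from a nonempty solution set. Superreflexivity is then shown to be necessary if uniformly continuous resolvents are to exist for all solvable problems in all ambient spaces. The main theorem states that a Banach space of nontrivial type which is an absolute uniform neighborhood retract is superreflexive. It follows that $X$ is superreflexive if and only if all its closed subspaces are absolute uniform neighborhood retracts, which is a converse to a 1964 theorem of Lindenstrauss. It is also proved that $X$ is superreflexive if and only if it has nontrivial type and finite metric Markov cotype.

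*Mathematics Subject Classification*: 46B80, 46B07, 49J40, 54C55.

*Key words and phrases*: Equilibrium problem, Yosida approximation, Uniform retract, Superreflexive space, Metric Markov cotype.

## 1. INTRODUCTION

Monotone equilibrium problems give one framework for convex minimization, variational inequalities and saddle point problems [3], and many methods for solving them pass through a resolvent. Moudafi [18] used this device in Hilbert spaces. Ding and Ho [5] formulated it in a reflexive space $B$ by means of a kernel $\eta:B\times B\to B^*$. Their resolvent maps $B$ into the constraint set, and its Lipschitz continuity drives their algorithm for systems of equilibrium problems. However, their hypotheses, when imposed on all of $B$, make $-\eta(0,\cdot)$ a bounded coercive linear operator, so that $B$ is isomorphic to a Hilbert space. No other construction can avoid this. The resolvent of the zero bifunction is a retraction, and only isomorphs of Hilbert spaces have Lipschitz retractions onto all closed convex sets [13, 14, 6]. The right question is therefore which spaces $X$ can carry the constraints if the resolvent is to be *uniformly continuous*, whatever the ambient space $B$ may be.

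For retractions this question belongs to the theory begun by Isbell [8]. Lindenstrauss [13] proved that closed convex subsets of uniformly convex spaces are absolute uniform neighborhood retracts; see also [2, Chapter 1]. A related smoothing property, metric Markov cotype, was introduced by Ball [1] and developed by Mendel and Naor [17], and every superreflexive space has it. Using a construction of Kalton [12], Mendel and Naor found a subspace of $\ell_1$ without it. Recently it was shown that $\ell_1$ itself has metric Markov cotype 2 [20], while nontrivial Markov *type* forces superreflexivity [19]. We know of no earlier result which derives superreflexivity from the retraction property or from metric Markov cotype. Both involve the existence of new points in the space, so they do not pass formally to subspaces.

In this paper we first construct a Hölder continuous Yosida approximation for superreflexive $X$ in an arbitrary ambient space (Theorem 2.1). We then prove that an absolute uniform neighborhood retract of nontrivial type is superreflexive (Theorem 3.1). The proof is iterative. At each step, the retraction halves the Lipschitz constant of a map on increasing sequences of integers, until a contradiction with finite cotype appears. Finally, we deduce that superreflexivity is equivalent to the existence of uniformly continuous resolvents in all ambient spaces, to the retraction property of all closed subspaces, and to nontrivial type together with finite metric Markov cotype (Theorem 3.2). The arbitrary ambient space is part of these statements. We do not characterize the case in which only $B=X$ is allowed.

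## 2. PRELIMINARIES

All Banach spaces are real. For $S\subset B$, put $\mathcal N_r(S)=\{b\in B:\operatorname{dist}(b,S)<r\}$. The symbols $\varepsilon_j$ denote independent random signs, and $\operatorname{Av}$ denotes an average over a finite set.

**Definition 2.1.** Let $K$ be a nonempty closed convex set. A bifunction $F:K\times K\to\mathbb R$ is said to be *admissible* if

(i) $F(z,z)=0$ and $F(z,y)+F(y,z)\le0$ for all $z,y\in K$;

(ii) $F(z,\cdot)$ is convex and lower semicontinuous;

(iii) $F(\cdot,y)$ is upper semicontinuous on line segments.

We write $EP(F)=\{z\in K:F(z,y)\ge0\ \ \forall y\in K\}$. If $K\subset B$ and $EP(F)\ne\emptyset$, a *stable resolvent* of $F$ in $B$ is a uniformly continuous map $\mathcal N_r(EP(F))\to K$, for some $r>0$, whose fixed point set is $EP(F)$.

**Definition 2.2.** A Banach space $X$ is an *absolute uniform neighborhood retract* (AUNR) if, for every Banach space $B\supset X$, there is a uniformly continuous retraction of some $\mathcal N_r(X)$ onto $X$.

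**Remark 2.1.** By the Hahn–Banach theorem it suffices to test one space $B=\ell_\infty(\Gamma)$ containing $X$ isometrically. By scaling, $r$ can be prescribed.

**Definition 2.3** ([1, 17]). Let $2\le q<\infty$. The space $X$ has *metric Markov cotype* $q$ if there is a constant $C$ with the following property. For every integer $t\ge1$, every finite stochastic matrix $Q$ reversible with respect to a probability vector $\pi$, and all $x_a\in X$, there are $y_a\in X$ such that
$$\sum_a\pi_a\|x_a-y_a\|^q+t\sum_{a,b}\pi_aQ_{ab}\|y_a-y_b\|^q\le \frac Ct\sum_{s=1}^t\sum_{a,b}\pi_a(Q^s)_{ab}\|x_a-x_b\|^q.\tag{2.1}$$
We say that $X$ has *finite metric Markov cotype* if this holds for some such $q$.

Recall that $X$ has *nontrivial type* if $\mathbb E\|\sum\varepsilon_jz_j\|\le T(\sum\|z_j\|^p)^{1/p}$ for some $p>1$, some $T$, and all finite families $(z_j)$. This property passes to ultrapowers and to the bidual. The next two lemmas collect known results.

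**Lemma 2.1.** *(i)* [21, 1, 17] *A superreflexive space has nontrivial type and finite metric Markov cotype. It has an equivalent norm $|\cdot|\le\|\cdot\|$ such that, for some $q\ge2$ and $c>0$,*
$$\Big|\frac{u+v}2\Big|^q+c|u-v|^q\le\frac{|u|^q+|v|^q}2.\tag{2.2}$$

*(ii)* [9, 7] *If $X$ is not superreflexive, then some ultrapower $Z$ of $X$ has sequences $(e_i)\subset Z$ and $(f_j)\subset Z^*$ with*
$$\|e_i\|\le1,\qquad\|f_j\|\le2,\qquad f_j(e_i)=\begin{cases}1,&i\ge j,\\0,&i<j.\end{cases}\tag{2.3}$$

*(iii)* [15, 22] *A space without nontrivial type contains 2-isomorphic copies of every $\ell_1^n$. A space $Z$ of nontrivial type is K-convex and has finite cotype. Hence there are $q<\infty$ and $C_1$ such that every $g:\{-1,1\}^k\to Z$ satisfies*
$$\Big(\sum_{j=1}^k\|\mathbb E\,\varepsilon_jg(\varepsilon)\|^q\Big)^{1/q}\le C_1\max_\varepsilon\|g(\varepsilon)\|.\tag{2.4}$$

**Lemma 2.2** ([3]; see [5, Lemma 2.1], with the weak topology). *Let $\psi$ be admissible on a closed convex subset $K$ of a reflexive space. If there is $y_0\in K$ such that $\psi(z,y_0)<0$ for all $z\in K$ outside a bounded set, then $EP(\psi)\neq\emptyset$.*

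The following is a form of the metric cotype inequality of Mendel and Naor for K-convex spaces [16]. We write $\alpha^{j,t}$ for the vector $\alpha$ with its $j$th coordinate replaced by $t$.

**Lemma 2.3.** *Let $Z$ satisfy (2.4). Suppose that $g:\{0,\dots,2M\}^k\to Z$ satisfies $\|g(\alpha)-g(\alpha')\|\le\Theta$ whenever $\|\alpha-\alpha'\|_\infty\le1$. Then*
$$\operatorname{Av}_{j,\alpha}\|g(\alpha^{j,2M})-g(\alpha^{j,0})\|\le2\Theta\,(1+C_1Mk^{-1/q}),\tag{2.5}$$
*where $1\le j\le k$ and $\alpha$ runs over the points with odd coordinates.*

*Proof.* For such $\alpha$, put $d_j(\alpha)=\mathbb E\,\varepsilon_j(g(\alpha+\varepsilon)-g(\alpha))$. By (2.4), $\operatorname{Av}_j\|d_j(\alpha)\|\le C_1\Theta k^{-1/q}$. Let $g_j$ be the mean of $g$ over independent changes by $\pm1$ of all coordinates except the $j$th. Then $\|g_j-g\|\le\Theta$ wherever $g_j$ is defined, and
$$2d_j(\alpha)=g_j(\alpha^{j,\alpha_j+1})-g_j(\alpha^{j,\alpha_j-1}).$$
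Summing over the $M$ odd values of $\alpha_j$ and averaging gives (2.5). ∎

Now let $X$ be a superreflexive subspace of a Banach space $B$. With the norm of (2.2), define
$$\Phi(b,z)=\sup_{y\in X}\big(|z-y|^q-2^q\|b-y\|^q\big),\qquad b\in B,\ z\in X.$$

**Theorem 2.1.** *Let $F$ be admissible on a closed convex set $K\subset X$, and let $\rho>0$. For each $b\in B$ there is a unique $z=J_\rho b\in K$ such that*
$$\rho F(z,y)+\Phi(b,y)-\Phi(b,z)\ge0,\quad\forall\,y\in K.\tag{2.6}$$
*The fixed point set of $J_\rho$ is $S=EP(F)$. If $S\ne\emptyset$, then*
$$\|J_\rho b-J_\rho b'\|\le C\big(\operatorname{dist}(b,S)+\operatorname{dist}(b',S)+\|b-b'\|\big)^{1-1/q}\|b-b'\|^{1/q},\tag{2.7}$$
*where $C$ depends only on $X$.*

*Proof.* The expression in the supremum is at most $2^{q-1}(\|b-z\|^q-\|b-y\|^q)$, and at $y=z$ it equals $-2^q\|b-z\|^q$. Hence $\Phi(b,z)\le2^{q-1}\|b-z\|^q$, and the supremum can be restricted to $\|b-y\|\le3\|b-z\|$. It follows that
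$$|\Phi(b,z)-\Phi(b',z)|\le C(\|b-z\|+\|b-b'\|)^{q-1}\|b-b'\|.\tag{2.8}$$
The function $\Phi(b,\cdot)$ is convex and continuous, and it grows like $|z|^q$. Also $F(z,y_0)\le-F(y_0,z)$ is bounded above by a continuous affine function of $z$. So Lemma 2.2 gives a solution of (2.6).

Let $z,z'$ be solutions for $b,b'$. Take $y=(z+z')/2$ in (2.6). By (2.2),
$$2c|z-z'|^q\le\rho F(z,z')+\Phi(b,z')-\Phi(b,z).$$
Adding the symmetric inequality and using (2.8), we obtain
$$4c|z-z'|^q\le C(\|b-z\|+\|b'-z'\|+\|b-b'\|)^{q-1}\|b-b'\|.\tag{2.9}$$
In particular, the solution is unique.

If $s\in S$, then $F(z,s)\le0$, and so
$$|z-s|^q-2^q\|b-s\|^q\le\Phi(b,z)\le\Phi(b,s)\le2^{q-1}\|b-s\|^q.$$
Thus $\|z-b\|\le C\operatorname{dist}(b,S)$. This shows that the points of $S$ are fixed, and with (2.9) it proves (2.7).

Conversely, let $J_\rho b=b$. Then $b\in K$ and $\Phi(b,b)=0$. Testing (2.6) at $b+t(y-b)$ gives $0\le\rho tF(b,y)+2^{q-1}t^q\|y-b\|^q$. Dividing by $t$ and letting $t\to0$ shows that $b\in S$. ∎

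**Remark 2.2.** Theorem 2.1 differs from Theorem 2.1 of [5] in three ways: (1) $B$ is arbitrary and $X$ is only superreflexive; (2) neither compactness nor strong monotonicity is required; (3) the estimate is Hölder rather than Lipschitz. For $F=0$ it recovers the theorem of Lindenstrauss [13], and $\Phi$ is a variant of the Chebyshev center construction.

## 3. STABLE RESOLVENTS AND SUPERREFLEXIVITY

We consider the following property of a Banach space $X$.

**(SR)** For every Banach space $B\supset X$, every closed convex $K\subset X$, and every admissible $F$ on $K$ with $EP(F)\neq\emptyset$, there is a stable resolvent of $F$ in $B$.

**Special cases:**

(I) Let $\varphi$ be continuous, convex in its first argument, and skew-symmetric in the sense of [5]. Then $F(z,y)+\varphi(y,z)-\varphi(z,z)$ is admissible whenever $F$ is. So (SR) covers monotone mixed equilibrium problems.

(II) For $F=0$, a stable resolvent is a uniformly continuous retraction onto $K$. So (SR) implies that every closed subspace of $X$ is an AUNR.

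It is convenient to work with a condition which follows both from the AUNR property and, in the bidual, from finite metric Markov cotype.

**Definition 3.1.** The space $X$ *has a quasi-retraction* if, for some isometric inclusion $X\subset\ell_\infty(\Gamma)$, there is a uniformly continuous map $\Pi:\mathcal N_2(X)\to X$ with $\sup_b\|\Pi b-b\|<\infty$.

**Lemma 3.1.** *(i) Every AUNR has a quasi-retraction.*

*(ii) If $X$ has finite metric Markov cotype, then $X^{**}$ has a quasi-retraction.*

*Proof.* (i) Take a uniformly continuous retraction on $\mathcal N_2(X)$. Every point of this set is joined to $X$ inside it by a segment of length less than 2. Hence the displacement is bounded.

(ii) We use the duality method of Ball [1]. Condition (2.1) passes to ultrapowers and to 1-complemented subspaces, and $X^{**}$ is isometric to a 1-complemented subspace of an ultrapower of $X$ [7]. So we may assume that $X$ is a dual space and construct a quasi-retraction for $X$.

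For $b\in\mathcal N_2(X)$, choose $x_b\in X$ with $\|x_b-b\|<2$. Let $V\subset\mathcal N_2(X)$ be finite and write $\ell_{ab}=\|a-b\|$. Let $\nu_{ab}$ be symmetric weights on $V\times V$, with sum 1, which are positive exactly when $\ell_{ab}\le1$. Put $\pi_a=\sum_b\nu_{ab}$, and take an integer $t\ge1$ with $t\ell_{ab}\ge1$ for all $a\ne b$. The numbers
$$Q_{ab}=\frac{\nu_{ab}}{t\pi_a\ell_{ab}}\qquad(a\ne b)$$
are the off-diagonal entries of a stochastic matrix reversible with respect to $\pi$.

Each step of this Markov chain has length at most 1 and conditional mean length at most $1/t$. So the total length $\mathcal L$ of $t$ steps satisfies $\mathbb Ee^{\mathcal L}\le(1+2/t)^t\le e^2$. Along these steps, the points $x_b$ stay within $4+\mathcal L$ of the initial one. Therefore (2.1) gives $(y_a)$ with
$$\sum_a\nu_{aa}\|y_a-x_a\|^q+\sum_{a\ne b}\nu_{ab}\frac{\|y_a-y_b\|^q}{\ell_{ab}}\le C',$$
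where $C'$ is independent of $V$ and $\nu$.

The terms are nonnegative convex functions of $(y_a)$. By finite-dimensional separation, there is one family $(y_a)$ such that
$$\|y_a-x_a\|^q\le C'+1,\qquad\|y_a-y_b\|^q\le(C'+1)\ell_{ab}\quad\text{whenever }\ell_{ab}\le1.$$
A weak* limit over the finite sets $V$ gives $\Pi$. ∎

A *weighted family* in $Z$ is a finite nonempty family $(z_j,w_j)$ with $z_j\in Z$, $w_j\ge0$ and $\operatorname{diam}\{z_j\}\le1$.

**Lemma 3.2.** *Let $X$ have a quasi-retraction, and let $Z$ be $X$ or an ultrapower of $X$. There are a constant $C_0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ for which the following holds. Every weighted family has a center $\mathfrak c(z,w)\in Z$, independent of its enumeration, and*

*(C1) $\|\mathfrak c(z,w)-z_j\|\le C_0$ for every $j$;*

*(C2) $\|\mathfrak c(z,w)-\mathfrak c(z',w')\|\le\omega\big(\max_j\|z_j-z_j'\|+\max_j|w_j-w_j'|\big)$;*

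*(C3) if $\max_jw_j\ge1/2$, deleting members of weight zero does not change the center.*

*Proof.* The space $Z$ lies in $\ell_\infty(\Gamma)$ or in its ultrapower. Both are Banach lattices with unit ball $[-\mathbf 1,\mathbf 1]$. In the second case $\Pi$, applied coordinatewise, gives a uniformly continuous map $\mathcal N_2(Z)\to Z$ with bounded displacement. Put
$$v=\bigvee_j\Big(z_j+2\big(w_j-\max_iw_i\big)\mathbf 1\Big),\qquad\mathfrak c(z,w)=\Pi v.$$
If $w_{j_0}$ is a largest weight, then $z_j-\mathbf 1\le z_{j_0}\le v\le z_j+\mathbf 1$ for every $j$. This gives (C1). The point $v$ depends on $(z,w)$ in a Lipschitz way, which gives (C2). If $w_j=0$ and $w_{j_0}\ge1/2$, then the $j$th term is at most $z_j-\mathbf 1\le z_{j_0}$, which gives (C3). ∎

The next lemma deals with spaces of trivial type. Its idea goes back to the example in [12] and [17, Theorem 1.14].

**Lemma 3.3.** *If $X$ does not have nontrivial type, then it has a closed subspace $Y$ such that neither $Y$ nor $Y^{**}$ has a quasi-retraction.*

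*Proof.* For integers $n\ge\kappa\ge1$, let $E_{n,\kappa}$ be the space of real functions $\mu$ on $\{-1,1\}^n$ with the norm
$$\|\mu\|=\sum_b|\mu(b)|+\frac\kappa n\sum_{i=1}^n|\hat\mu(i)|,\qquad\hat\mu(i)=\sum_b\mu(b)b_i.$$
It embeds isometrically in $\ell_1$. By Lemma 2.1(iii), it embeds 2-isomorphically in every finite-codimensional subspace of $X$. Mazur's construction therefore gives a subspace $Y$ with a finite-dimensional decomposition whose summands are 2-isomorphic to these spaces and whose coordinate projections have norm at most 4.

Let $Z$ be $Y$ or $Y^{**}$. For all $n,\kappa$ there are operators $U:E_{n,\kappa}\to Z$ and $V:Z\to E_{n,\kappa}$ with $VU$ the identity, $\|U\|\le1$ and $\|V\|\le8$. Suppose that $Z$ has a quasi-retraction, and fix an integer $\kappa\ge128C_0$.

Let $d$ be the Hamming distance and $1_b$ the indicator of $b$. For $a\in\{-1,1\}^n$, consider the points $U1_b/8$ with $d(a,b)<n/\kappa$, with weights $1-\kappa d(a,b)/n$. For $b\ne b'$ we have $\|1_b-1_{b'}\|=2+2\kappa d(b,b')/n$. So the union of the families attached to two adjacent vertices has diameter at most 1. Let $\mu_a$ be the image under $8V$ of the center of the family attached to $a$. By (C1)–(C3),
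$$\|\mu_a-1_a\|\le64C_0\le\kappa/2,\qquad\|\mu_a-\mu_{a^i}\|\le64\,\omega(\kappa/n),$$
where $a^i$ is $a$ with the $i$th sign changed. The first inequality gives $\operatorname{Av}_i|\hat\mu_a(i)-a_i|\le1/2$. Hence
$$\frac12\le\operatorname{Av}_{a,i}\,a_i\hat\mu_a(i)=\frac12\operatorname{Av}_{a,i}\,a_i\big(\hat\mu_a(i)-\hat\mu_{a^i}(i)\big)\le32\,\omega(\kappa/n).$$
This is false for large $n$. ∎

For spaces of nontrivial type we use interlacing sequences, as in Kalton [11]. Let $\mathbb S$ be the set of strictly increasing sequences $A=(a_1,a_2,\dots)$ of positive integers. Put $\sigma A=(a_2,a_3,\dots)$, and put $hA=(h(a_i))$ for strictly increasing $h:\mathbb N\to\mathbb N$. Write $A\prec A'$ if $a_1<a_1'<a_2<a_2'<\cdots$.

**Definition 3.2.** A map on $\mathbb S$ is *finitary* if it is bounded and depends only on a fixed finite number of initial terms. For finitary $x:\mathbb S\to Z$, put
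$$I(x)=\sup_{A\prec A'}\|x(A)-x(A')\|,\qquad s(x)=\sup_A\|x(A)-x(\sigma A)\|.$$

Fix a free ultrafilter $\mathcal V$ on $\mathbb N$. For a real finitary $G$ depending on $n$ terms, put
$$\lim_PG(P)=\lim_{p_1\to\mathcal V}\cdots\lim_{p_n\to\mathcal V}G(P).$$
This limit is linear and positive. It has two further standard properties.

(L1) It is unchanged if $G$ is evaluated on a subsequence of $P$ with fixed indices.

(L2) If $\lim_PG(P)<t$, then there is an infinite $H\subset\mathbb N$ such that $G(P)<t$ for every $P$ with terms in $H$.

The first holds because unused variables do not affect the limit. For the second, choose the elements of $H$ successively so that all partial limits stay below $t$.

The following lemma is the main step.

**Lemma 3.4.** *Let $Z$ have nontrivial type and centers as in Lemma 3.2. There is $\tau\in(0,1]$ with the following property. If $r>0$ and $x:\mathbb S\to Z$ is finitary, with $I(x)\le r$ and $s(x)\le\tau r$, then there are a finitary $y:\mathbb S\to Z$ and a strictly increasing $h$ such that*
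$$I(y)\le r/2,\qquad\|y(A)-x(hA)\|\le C_0r,\quad\forall\,A\in\mathbb S.\tag{3.1}$$

*Proof.* Choose $M$ with $\omega(1/M)\le0.01$, and then $k\ge2$ with $C_1Mk^{-1/q}\le1$. Put $\tau=1/M$. By scaling, assume $r=1$.

*Step 1. A pseudometric on words.* A *word* is a finite sequence of nonnegative numbers. It is *high* if some letter is at least $1/2$. Juxtaposition means concatenation, and $0$ stands for a block of zeros of the appropriate length.

For a word $w$ of length $N\ge1$ and $P\in\mathbb S$, consider the columns
$$P_j=(p_j,p_{j+N},p_{j+2N},\dots),\qquad1\le j\le N.$$
Since $P_j\prec P_{j'}$ for $j<j'$, the family $(x(P_j),w_j)$ is a weighted family. Let $\mathfrak c_w(P)$ be its center. For words of equal length, put
$$\delta(w,w')=\lim_P\|\mathfrak c_w(P)-\mathfrak c_{w'}(P)\|,$$
with $\delta=0$ for empty words. This is a pseudometric bounded by $2C_0$, and it has the following properties.

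(D1) $\delta(w,w')\le\omega(\|w-w'\|_\infty)$.

(D2) If $w$ and $w'$ are high, deleting positions at which both vanish does not change $\delta$.

(D3) Applying the same cyclic rotation to $w$ and $w'$ changes $\delta$ by at most $0.02$.

Property (D1) follows from (C2), and (D2) follows from (C3) and (L1). For (D3), let $\tilde w=(w_{l+1},\dots,w_N,w_1,\dots,w_l)$. The family defining $\mathfrak c_{\tilde w}(\sigma^lP)$ is obtained from the one defining $\mathfrak c_w(P)$ by replacing $x(P_j)$ with $x(\sigma P_j)$ for $j\le l$. So the two centers differ by at most $\omega(\tau)\le0.01$. Now apply (L1).

*Step 2. Random words.* Let $R$ be large. Denote by $W(\lambda)$ the law of a word whose length is Poisson with mean $\lambda$ and whose letters are independent exponential variables of rate $R$. We use two elementary facts.

(a) The concatenation of independent words with laws $W(\lambda)$ and $W(\lambda')$ has law $W(\lambda+\lambda')$.

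(b) Subtracting $\beta\ge0$ from each letter and deleting the nonpositive letters turns $W(\lambda)$ into $W(\lambda e^{-R\beta})$.

Take $\lambda=e^R$. A word of law $W(\lambda)$ fails to be high with probability $\exp(-e^{R/2})$. It has a letter greater than 2 with probability at most $e^{-R}$. Since $\delta$ is bounded, these events contribute $o(1)$, as $R\to\infty$, to the expectations below.

Let $U_0,\dots,U_k$ be independent with law $W(\lambda)$. For $\beta\in[0,2]^k$, put
$$w(\beta)=U_0\,(U_1-\beta_1)_+\cdots(U_k-\beta_k)_+,$$
keeping the zero letters. For fixed $U_0,\dots,U_k$ and $P$, apply Lemma 2.3 to $g(\alpha)=\mathfrak c_{w(\alpha/M)}(P)$, with $\Theta=0.01$. Take the limit in $P$ and then the expectation. We obtain deterministic $j$ and $\beta$ such that
$$\mathbb E\,\delta\big(w(\beta^{j,0}),w(\beta^{j,2})\big)\le0.04.$$

Outside the exceptional events, both words are high and $(U_j-2)_+=0$. Rotate block $j$ to the front, and delete the zeros in the other blocks. By (D2), (D3), (a) and (b),
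$$\mathbb E\,\delta(UV,0V)\le0.06+o(1).$$
Here $U=U_j$, and $V$ is independent of $U$ with law $W(\lambda')$, where
$$\lambda'=\lambda\Big(1+\sum_{1\le i\le k,\ i\ne j}e^{-R\beta_i}\Big)\in[\lambda,k\lambda].$$

Put $\gamma=R^{-1}\log(\lambda'/\lambda)\le R^{-1}\log k$. By (D1), replacing $V$ with $(V-\gamma)_+$ changes $\delta$ by at most $2\omega(\gamma)=o(1)$. Deleting the new zeros leaves a word $U'$ of law $W(\lambda)$, independent of $U$. Thus, by (D2),
$$\mathbb E\,\delta(UU',0U')\le0.06+o(1).\tag{3.2}$$
Since $U$ and $U'$ have the same law, (3.2) and (D3) also give $\mathbb E\,\delta(UU',U0)\le0.08+o(1)$. Therefore
$$\mathbb E\,\delta(U0,0U')\le0.14+o(1).$$
Taking $R$ large, we find high words $u,u'$ with $\delta(u0,0u')\le0.15$.

*Step 3. Construction of $y$.* By (D3), $\delta(u'0,0u)\le0.17$. Using three blocks of lengths $|u|,|u'|,|u|$ and (D2), we get
$$\delta(u0,0u)=\delta(u00,00u)\le\delta(u00,0u'0)+\delta(0u'0,00u)\le0.32.$$
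By (L2), there is an infinite set $H$ such that $\|\mathfrak c_{u0}(P)-\mathfrak c_{0u}(P)\|<1/2$ for all $P$ with terms in $H$. Split $H$ into consecutive blocks $H_1<H_2<\cdots$ of size $|u|$. For $A\in\mathbb S$, let $\hat A$ enumerate $\bigcup_iH_{a_i}$ increasingly, and put
$$y(A)=\mathfrak c_u(\hat A),\qquad h(a)=\min H_a.$$
The map $y$ is finitary. The first column of $\hat A$ is $hA$, so (C1) gives the second inequality in (3.1).

If $A\prec A'$, let $P$ enumerate $\hat A\cup\hat A'$. Of its $2|u|$ columns, the first $|u|$ are those of $\hat A$ and the others are those of $\hat A'$. By (C3), $\mathfrak c_{u0}(P)=y(A)$ and $\mathfrak c_{0u}(P)=y(A')$. Hence $I(y)\le1/2$. ∎

The starting point of the iteration comes from an argument of Brunel and Sucheston [4].

**Lemma 3.5.** *Let $Z$ have type $p>1$ with constant $T$, and let $\|e_i\|\le1$. For every $m$ there is a strictly increasing $h$ such that $x_0(A)=\sum_{i=1}^me_{h(a_i)}$ satisfies $I(x_0)\le5Tm^{1/p}$ and $s(x_0)\le2$.*

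*Proof.* For $t\in\{-1,0,1\}^m$, put $G(t)=\lim_P\|\sum_it_i(e_{p_{2i}}-e_{p_{2i-1}})\|$. Replacing one $t_i$ by zero does not increase $G$. Indeed, after inserting extra variables, (L1) allows the $i$th difference to be replaced by any of $n$ consecutive differences. Their average has norm at most $2/n$, and $n$ is arbitrary.

Separating positive and negative signs, we get $G(1,\dots,1)\le2G(\varepsilon)$ for every choice of signs. Averaging gives $G(1,\dots,1)\le4Tm^{1/p}$. Now (L2) provides $h$. The bound on $s(x_0)$ follows by telescoping. ∎

Using Lemmas 3.4 and 3.5, we construct the following iteration.

**Algorithm 3.1.** Given $m$, take $x_0$ from Lemma 3.5, and put
$$r_n=2^{-n}\cdot5Tm^{1/p},\qquad L=\lceil r_0\rceil,\qquad s_*=2+4C_0.$$
As long as $\tau r_n\ge s_*$, apply Lemma 3.4 to $x_n$ with $r=r_n$, obtaining $y_n$ and $h_n$, and define
$$x_{n+1}(A)=\frac1L\sum_{i=0}^{L-1}y_n(\sigma^iA).$$
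Stop at the first $n$ with $\tau r_n<s_*$.

**Theorem 3.1.** *Let $X$ be a Banach space of nontrivial type. If $X$ has a quasi-retraction, in particular if $X$ is an AUNR, then $X$ is superreflexive.*

*Proof.* Suppose not, and take an ultrapower $Z$ with sequences as in (2.3). It has nontrivial type, and it has centers by Lemma 3.2. The constants $p,T,q,C_0,C_1,\tau$ are now fixed, independently of $m$.

We first check that Algorithm 3.1 is well defined. Since $A\prec A'$ implies $\sigma A\prec\sigma A'$, we have $I(x_{n+1})\le I(y_n)\le r_{n+1}$. By telescoping and (3.1),
$$s(x_{n+1})\le\frac1L\sup_A\|y_n(A)-y_n(\sigma^LA)\|\le s(x_n)+\frac{2C_0r_n}L.$$
Thus $s(x_n)\le s_*$ throughout, and Lemma 3.4 applies at every step. Moreover,
$$\|x_{n+1}(A)-x_n(h_nA)\|\le C_0r_n+Ls_*.$$

The algorithm stops after $O(\log m)$ steps. Let $x$ be its output and put $D=s_*/\tau$. After passing to the same subsequence of $(e_i)$ and $(f_i)$, which preserves (2.3), we have
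$$I(x)\le D,\qquad\Big\|x(A)-\sum_{i=1}^me_{a_i}\Big\|\le\Delta_m,\qquad\Delta_m=O(m^{1/p}\log m).\tag{3.34}$$

Fix $k$ with $8DC_1k^{-1/q}\le1/4$, and let $m=kN$. For $\alpha\in\{0,\dots,4N\}^k$, let $A^\alpha$ begin with the $m$ numbers
$$8N(j-1)+\alpha_j+4i,\qquad1\le j\le k,\quad1\le i\le N,$$
and continue with $8Nk+4,\ 8Nk+8,\dots$. Consecutive terms differ by at least 4. If $\|\alpha-\alpha'\|_\infty\le1$, then $A^\alpha\prec A^\alpha+2$ and $A^{\alpha'}\prec A^\alpha+2$, where 2 is added to every term. So $g(\alpha)=x(A^\alpha)$ satisfies the hypothesis of Lemma 2.3 with $M=2N$ and $\Theta=2D$. Consequently,
$$\operatorname{Av}_{j,\alpha}\|g(\alpha^{j,4N})-g(\alpha^{j,0})\|\le4D+N/4.$$

On the other hand, let $t_j=8N(j-1)+4N+1$. When $\alpha_j$ changes from $0$ to $4N$, exactly $N$ of the first $m$ terms pass from below $t_j$ to above it. Apply the functional $f_{t_j}$. By (2.3) and the approximation of $x$ obtained above,
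$$\|g(\alpha^{j,4N})-g(\alpha^{j,0})\|\ge N/2-2\Delta_{kN}$$
for all $j$ and $\alpha$. Hence $N/4\le4D+2\Delta_{kN}$. Since $p>1$ and $k$ is fixed, $\Delta_{kN}=o(N)$. This is a contradiction for large $N$. ∎

**Theorem 3.2.** *For a real Banach space $X$, the following are equivalent.*

*(i) $X$ is superreflexive.*

*(ii) $X$ has property (SR).*

*(iii) For every closed subspace $Y\subset X$ and every Banach space $B\supset Y$, the quotient map $B\to B/Y$ has a right inverse which is uniformly continuous on the unit ball.*

*(iv) Every closed subspace of $X$ is an AUNR.*

*(v) $X$ has nontrivial type and is an AUNR.*

*(vi) Every closed subspace of $X$ has finite metric Markov cotype.*

*(vii) $X$ has nontrivial type and finite metric Markov cotype.*

*Proof.* Theorem 2.1 gives (i)⇒(ii). Special case (II) and Remark 2.1 give (ii)⇒(iv).

For (i)⇒(iii), apply Theorem 2.1 to the superreflexive space $Y$, with $K=Y$ and $F=0$. Uniqueness gives $J_\rho(b+y)=J_\rho b+y$ for $y\in Y$. So $b+Y\mapsto b-J_\rho b$ is a right inverse of the quotient map. Choosing representatives whose distance is at most twice that of their cosets, we see from (2.7) that it is Hölder continuous on the unit ball.

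If $\varsigma$ is a right inverse as in (iii), then $b\mapsto b-\varsigma(b+Y)+\varsigma(0)$ is a uniformly continuous retraction of $\mathcal N_1(Y)$ onto $Y$. Thus (iii)⇒(iv). Lemmas 3.1(i) and 3.3 give (iv)⇒(v), and Theorem 3.1 gives (v)⇒(i).

Lemma 2.1(i) gives (i)⇒(vi). Lemmas 3.1(ii) and 3.3 give (vi)⇒(vii). Finally, under (vii), the space $X^{**}$ has nontrivial type and, by Lemma 3.1(ii), a quasi-retraction. By Theorem 3.1 it is superreflexive, and so is $X$. ∎

**Remark 3.1.** The type assumption cannot be omitted from (v), since $\ell_\infty$ is an AUNR. In (vii) it cannot be replaced by finite Rademacher cotype, since $\ell_1$ has metric Markov cotype 2 [20].

**Remark 3.2.** Theorem 3.2 extends the earlier results in two ways: (1) the sufficient condition of Lindenstrauss [13] is shown to be necessary up to renorming; (2) the failure of metric Markov cotype, shown in [17] for a subspace of $\ell_1$, occurs in a subspace of every non-superreflexive space, and in the space itself when its type is nontrivial. In particular, James's nonreflexive space of type 2 [10] and the nonreflexive spaces of nontrivial type and cotype 2 of Pisier and Xu [23] are not AUNRs and have no finite metric Markov cotype. Taking the $\ell_2$-sum of an increasing sequence of finite-dimensional subspaces with dense union gives reflexive examples.
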